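# A Deterministic Scenario Approach for Interval Matrix Inequalities with Quasi-Polynomially Many Vertices

Claude

*Autonomous unpublished manuscript*

***Abstract*— A matrix inequality of size $m$ that is affine in $d$ interval parameters holds robustly if it holds at the $2^d$ vertices of the uncertainty box. It is shown that a quasi-polynomial list of vertices, fixed in advance, forces the violation probability below a prescribed $\epsilon$. The parameters are assumed independent, with a bound on their mass near the endpoints. For symmetric distributions, any orthogonal array of strength $O(\log^{3/2}(m/\epsilon))$ will do, whatever the dimension. If the distance to the endpoints has an integrable reciprocal, strength $O(\log(m/\epsilon))$ suffices, and this order is optimal. A quasi-polynomial list is also obtained without symmetry, for polynomials of fixed degree that are convex in each parameter separately. The resulting design has no confidence parameter and never costs more than the robust design. Finally, explicit lists of comparable size for general quadratic dependence are shown to imply superpolynomial lower bounds for Boolean formulae.**

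## I. Introduction

This paper asks whether the random samples used in probabilistic robust design can be replaced by a fixed list of points. For matrix inequalities with interval uncertainty, we show that a list of *quasi-polynomial* length suffices.

Specifically, let $F(x,q)$ be a real symmetric $m\times m$ matrix depending on a decision $x$ and an uncertainty $q\in\mathcal Q=[-1,1]^d$. The robust problem is

$$\min_{x\in\mathcal X}\ c^\top x\quad\text{subject to}\quad F(x,q)\preceq0\ \text{ for all } q\in\mathcal Q. \tag{1}$$

When $q$ is random and a risk $\epsilon$ is accepted, it becomes the chance-constrained problem

$$\min_{x\in\mathcal X}\ c^\top x\quad\text{subject to}\quad \mathrm{Prob}\{F(x,q)\not\preceq0\}\le\epsilon. \tag{2}$$

For affine or multi-affine dependence on $q$, problem (1) reduces to the $2^d$ vertices [2]. Checking a given $x$ is NP-hard already in the affine case [3], and the reduced vertex sets known for interval matrices remain exponential [4], [5].

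The scenario approach [6] imposes the constraint at random points instead. Its cost never exceeds that of (1), but its solution satisfies the constraint of (2) only with a certain confidence. Deterministic safe approximations remove the confidence parameter at the price of conservatism. The matrix cube relaxation [7] can inflate the uncertainty by a factor of order $\sqrt m$, and those based on matrix concentration [8], [9] by a factor of order $\sqrt{\log(m/\epsilon)}$. They may therefore be infeasible when (1) is feasible.

Dabbene, Feng and Lagoa [1] sought both advantages at once, using nodes computed before the instance is known. For a scalar polynomial constraint, they bound the risk by the integral of a polynomial *kinship function* and evaluate it by cubature. The robust solution is recovered as the degree of that function tends to infinity, but no sufficient degree is given.

A related problem is studied in complexity theory. Small explicit test sets are known for halfspaces [10], polynomial threshold functions [11] and polytopes [12]. For matrix inequalities, the closest result we know is that of Arunachalam and Yao [13], which requires semidefinite coefficients and regularity conditions. The general case does not reduce to halfspaces by a union bound: the violation set is a union of infinitely many halfspaces, and each may have exponentially small probability.

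We keep from [1] the use of precomputed cubature nodes, but impose the constraint at every node. The nodes are vertices of the box. Under the assumptions below, the resulting program has three properties: i) every feasible point has risk at most $\epsilon$, with certainty; ii) every robustly feasible point is feasible; iii) the number of nodes is quasi-polynomial in $d$, $m$ and $1/\epsilon$, and independent of the number of decision variables. To our knowledge, no explicit subexponential construction with properties i) and ii) was available, even for affine dependence.

The result concerns worst-case complexity. The node count is not polynomial, and it is far larger than the sample sizes of [6].

## II. Notation and Problem Formulation

### A. Notation

For a symmetric matrix $A$, $\|A\|_{\rm op}$ is the spectral norm, and $A_+$ is obtained by replacing the negative eigenvalues with zero. For a random matrix $U$, we set $\|U\|^2\doteq\mathbb E\,\mathrm{tr}\,U^\top U$. Degree means total degree. A polynomial is *multi-affine* if it is affine in each variable separately.

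When $x$ is fixed, we write $F(q)$ for $F(x,q)$, and

$$\mathrm{Viol}(F)\doteq\mathrm{Prob}\{F(q)\not\preceq0\}.$$

Throughout, $0<\epsilon\le1/2$.

### B. Problem Formulation

*Assumption 1 (Dependence on the uncertainty):* For every $x$, $F(x,\cdot)$ is a polynomial of degree at most $\sigma$, where $\sigma\geq1$. For every $v\in\mathbb R^m$, the function $v^\top F(x,q)v$ is convex on $\mathcal Q$ in each $q_i$ separately.

This covers affine and multi-affine dependence. Nothing is assumed about the dependence on $x$.

*Assumption 2 (Distribution):* The $q_i\in[-1,1]$ are independent, and for some $M\ge1$,

$$\mathrm{Prob}\{1-|q_i|\le u\}\le Mu,\qquad 0\le u\le1. \tag{3}$$

The uniform distribution satisfies (3) with $M=1$. So does every symmetric density that is nonincreasing in $|q_i|$, which is the class studied in [14].

We write $\bar q\doteq\mathbb Eq$. By (3), $|\bar q_i|<1$. We denote by $\xi$ the random vertex of $\mathcal Q$ with independent coordinates and mean $\bar q$.

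## III. Relaxation based on vertex designs

*Definition 1:* A set $\mathcal S\subset\{-1,1\}^d$ is a *vertex design of strength $k$* if it supports a probability distribution with mean $\bar q$ under which every set of at most $k$ coordinates is independent.

Equivalently, $\mathcal S$ is the node set of a positive cubature formula for $\xi$ that is exact in degree $k$. For $\bar q=0$, every binary orthogonal array of strength $k$ qualifies, and BCH codes give explicit ones with

$$|\mathcal S|\le2(2d)^{\lfloor k/2\rfloor}; \tag{4}$$

see [15], and [16] for their use in cubature. For general $\bar q$, a design with at most $(d+1)^k$ points can be computed in $(d+1)^{O(k)}$ arithmetic operations [17]. One adds a coordinate at a time and prunes the support by Carathéodory's theorem.

The proposed relaxation is

$$\min_{x\in\mathcal X}\ c^\top x\quad\text{subject to}\quad F(x,\theta)\preceq0\ \text{ for all }\theta\in\mathcal S. \tag{5}$$

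*Theorem 1 (Affine uncertainty):* Let $F$ be affine in $q$, and let Assumption 2 hold with each $q_i$ symmetric about zero. Define

$$L\doteq\ln\frac{35Mm}{\epsilon},\qquad \Lambda\doteq\min\Big\{ML,\ \max_i\mathbb E\frac1{1-|q_i|}\Big\}.$$

If $F\preceq0$ on a vertex design of strength $k\ge5L\sqrt\Lambda+5$, then $\mathrm{Viol}(F)\le\epsilon$.

The required strength does not depend on $d$. It is $O(\log^{3/2}(m/\epsilon))$ for the uniform density, and $O(\log(m/\epsilon))$ for the triangular one.

*Theorem 2 (Polynomial uncertainty):* Let Assumptions 1 and 2 hold, and define

$$R\doteq\Big\lceil\log_2m+9\sigma\log_2\frac{18Md}{\epsilon}\Big\rceil.$$

If $F\preceq0$ on a vertex design of strength $k\ge17MR^2$, then $\mathrm{Viol}(F)\le\epsilon$.

The proofs are given in Sections IV and V.

### A. Connection to the Robust and Chance-Constrained Problems

*Corollary 1:* Under the assumptions of either theorem, let $\mathcal S$ have the stated strength. Every feasible point of (1) is feasible for (5), and every feasible point of (5) is feasible for (2). For fixed $M$ and $\sigma$, one can take

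$$|\mathcal S|\le(2d)^{O(\log^{3/2}(m/\epsilon))}\qquad\text{and}\qquad|\mathcal S|\le(2d)^{O(\log^2(dm/\epsilon))},$$

respectively.

*Proof.* The first inclusion holds because $\mathcal S\subset\mathcal Q$. The second is the theorem applied to $F(x,\cdot)$. The sizes follow from the constructions above. □

Thus the optimal cost of (5) lies between those of (2) and (1). If $F$ is affine in $x$ and $\mathcal X$ is described by linear matrix inequalities, (5) is a semidefinite program.

*Remark 1 (Convexity does not explain the result):* Let $q$ be uniform. If $q\in\mathrm{conv}\,\mathcal S$, then $\theta^\top q\ge q^\top q$ for some $\theta\in\mathcal S$, as in Elekes' argument [18]. Hoeffding's inequality then gives $\mathrm{Prob}\{q\in\mathrm{conv}\,\mathcal S\}\le|\mathcal S|e^{-d/23}$. For large $d$, the convex hull of the design is therefore a negligible part of the box. Yet every set that contains it and is described by a linear matrix inequality of size $m$ fills all but an $\epsilon$ fraction of the box.

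### B. A Moment Condition

We say that $F$ satisfies $(\mathrm H_j)$ if

$$\mathbb E\,v(\xi)^\top F(\xi)v(\xi)\le0\quad\text{for all vector polynomials } v \text{ of degree at most } j.$$

This is a matrix form of the condition used by Lasserre [19].

*Lemma 1:* Let $F$ be multi-affine of degree at most $\sigma$, with $F\preceq0$ on a design of strength $k\ge2\sigma$. Then $(\mathrm H_j)$ holds whenever $2j+\sigma\le k$. Moreover, unless $F\equiv0$, a constant congruence brings $F$ to the form $\mathrm{diag}(F^\circ,0)$ with $F^\circ(\bar q)=-I$.

*Proof.* The expectation in $(\mathrm H_j)$ can be computed on $\mathcal S$, where the integrand is nonpositive. In particular, $F(\bar q)=\mathbb EF(\xi)\preceq0$.

Suppose that $F(\bar q)v=0$. Then $v^\top F(\theta)v=0$, and hence $F(\theta)v=0$, at every node of positive weight. Exactness in degree $2\sigma$ gives $\mathbb E|F(\xi)v|^2=0$. So $Fv$ vanishes at all vertices, and therefore identically. Split off this common kernel and normalize the remaining block. □

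From now on we may assume that $F(\bar q)=-I$. The possible decrease in size only improves the estimates.

## IV. Affine uncertainty

Here $\bar q=0$ and

$$F(q)=-I+X(q),\qquad X(q)\doteq\sum_iq_iA_i.$$

We solve the equation $\dot U=FU$ approximately, within the span of functions that depend on at most $j$ parameters each. The approximate solution stays bounded and has an exponentially small residual. This leaves little room for positive eigenvalues of $F$. The residual is controlled by the exponential weighting of Combes and Thomas [20], in the form used by Davies [21].

### A. From Signs to Contractions

Let $\mathcal H_1,\dots,\mathcal H_d$ be real Hilbert spaces with unit vectors $e_i\in\mathcal H_i$. Their tensor product is an orthogonal sum of subspaces indexed by sets $T\subset\{1,\dots,d\}$. In the subspace $T$, the $i$-th factor is $e_i^\perp$ if $i\in T$, and $\mathbb Re_i$ otherwise. We call $|T|$ its *level*, and let $\mathcal N$ be the operator that multiplies each subspace by its level.

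*Lemma 2:* Let $F$ satisfy $(\mathrm H_r)$. Let $Z_i$ be self-adjoint contractions on $\mathcal H_i$ with $\langle e_i,Z_ie_i\rangle=0$. Then the compression of $\sum_iA_i\otimes Z_i$ to the levels at most $r$ has norm at most one.

*Proof.* Since $-Z_i$ satisfies the same hypotheses, it suffices to show that the compression is $\preceq I$. We use the Halmos dilation; see [22] for other uses of dilations with the matrix cube. Replace $\mathcal H_i$, $e_i$ and $Z_i$ by

$$\mathcal H_i\oplus\mathcal H_i,\qquad(e_i,0),\qquad\begin{pmatrix}Z_i&(I-Z_i^2)^{1/2}\\(I-Z_i^2)^{1/2}&-Z_i\end{pmatrix}.$$

The embedding of the old space in the new one preserves levels and the quadratic form. We may thus assume that $Z_i^2=I$.

The plane spanned by $e_i$ and $Z_ie_i$ is invariant under $Z_i$. It is a copy of $L^2(\xi_i)$, in which $e_i$ is the constant $1$ and $Z_i$ is multiplication by $\xi_i$. Its orthogonal complement splits into two eigenspaces, where $Z_i=1$ and $Z_i=-1$. Choosing one of these three subspaces for each $i$ gives an orthogonal decomposition preserved by $\mathcal N$ and by all $Z_i$.

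Consider a summand in which the indices $i\in T$ use eigenspaces, with signs $s_i$. Expand a vector of level at most $r$ in an orthonormal basis of these factors. Its coefficients are vector polynomials $v$ in $(\xi_i)_{i\notin T}$, of degree at most $r-|T|$. Each contributes

$$\mathbb E\,[\,v^\top F(\xi)v\mid\xi_i=s_i,\ i\in T\,]$$

to the quadratic form of $\sum_iA_i\otimes Z_i-I$. This is nonpositive, by $(\mathrm H_r)$ applied to $v\prod_{i\in T}(1+s_i\xi_i)$. □

A variable that keeps away from the endpoints gives a contraction with some room to spare, as the next lemma shows.

*Lemma 3:* Let $z\in(-1,1)$ be a symmetric random variable with $\mathbb E(1-z)^{-1}\le a^{-2}$, where $a>0$. On $L^2(z)$, let $Z$ be multiplication by $z$. Let $D$ fix the constants and multiply the functions of mean zero by $e^a$. Then the self-adjoint part $\widetilde Z$ of $DZD^{-1}$ is a contraction, and $\langle1,\widetilde Z1\rangle=0$.

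*Proof.* Write $f=\alpha+g$ with $\alpha$ constant and $\mathbb Eg=0$. Then

$$\langle f,\widetilde Zf\rangle=2\alpha\cosh(a)\,\mathbb E[zg]+\mathbb E[zg^2].$$

This gives $\langle1,\widetilde Z1\rangle=0$. It also shows that $\widetilde Z\preceq I$ provided that

$$\cosh^2(a)\,(\mathbb E[zg])^2\le\mathbb E[(1-z)g^2].$$

Since $\mathbb E[zg]=-\mathbb E[(1-z-a^2)g]$, the Cauchy–Schwarz inequality yields

$$(\mathbb E[zg])^2\le\mathbb E[(1-z)g^2]\ \mathbb E\frac{(1-z-a^2)^2}{1-z}\le(1-a^2)\,\mathbb E[(1-z)g^2].$$

Finally, $\cosh^2(a)(1-a^2)\le1$, because $\tanh a\le a$. Replacing $z$ by $-z$ gives $\widetilde Z\succeq-I$. □

### B. A Bound on Positive Eigenvalues

*Proposition 1:* Let $F$ satisfy $(\mathrm H_{j+1})$. Let $z_1,\dots,z_d$ be independent and satisfy the hypotheses of Lemma 3 with a common $a$. Then, for every $s>0$,

$$\mathrm{Prob}\{\lambda_{\max}(F(z))\ge s\}\le\frac m{s^2}\,e^{-2aj}.$$

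*Proof.* Take $\mathcal H_i=L^2(z_i)$ and $e_i=1$. We work with $m\times m$ matrix functions of $z$, on which $F=F(z)$ acts by left multiplication. Lemma 2 applies column by column.

Let $\Pi$ be the projection onto the levels at most $j$. In the range of $\Pi$, solve

$$\dot U=\Pi FU,\qquad U(0)=I.$$

The self-adjoint part of $e^{a\mathcal N}\Pi F\Pi e^{-a\mathcal N}$ is

$$\Pi\Big(\sum_iA_i\otimes\widetilde Z_i-I\Big)\Pi,$$

which is $\preceq0$ by Lemmas 2 and 3. Hence $\|e^{a\mathcal N}U(t)\|$ is nonincreasing. Its initial value is $\sqrt m$. Writing $U_j$ for the component of level $j$, we obtain

$$\|U(t)\|\le\sqrt m,\qquad\|U_j(t)\|\le\sqrt m\,e^{-aj}\qquad(t\ge0).$$

Multiplication by $X$ changes the level by at most one. Thus the residual $r(t)\doteq FU-\dot U$ is the component of $XU_j$ at level $j+1$. By Lemma 2,

$$\|r(t)\|\le\|U_j(t)\|\le\sqrt m\,e^{-aj}.$$

Let $P(z)$ be the spectral projector of $F(z)$ for the interval $[s,\infty)$. Then $\|e^{-tF}P\|_{\rm op}\le e^{-st}$ for every $z$, and

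$$\frac{\mathrm d}{\mathrm dt}\big(e^{-tF}PU\big)=-e^{-tF}P\,r(t).$$

Since $\|U(t)\|$ is bounded, integration gives $P=\int_0^\infty e^{-tF}P\,r(t)\,\mathrm dt$. Consequently $\|P\|\le\sqrt m\,e^{-aj}/s$. The probability in question is at most $\mathbb E\,\mathrm{tr}\,P=\|P\|^2$. □

### C. Proof of Theorem 1

Set $\eta=\epsilon/(25Mm)$. Let $\zeta_i$ be the point of $[-1+2\eta,1-2\eta]$ nearest to $q_i$, and put $z=\zeta/(1-\eta)$. Then

$$F(q)=(1-\eta)F(z)-\eta I+X(q-\zeta).$$

A violation therefore requires $\|X(q-\zeta)\|_{\rm op}>\eta/2$ or $\lambda_{\max}(F(z))\ge\eta/2$.

By (3), $\mathbb E\varphi(1-|q_i|)\le M\int_0^1\varphi$ for every continuous, nonnegative, nonincreasing $\varphi$. In particular, the independent centered variables $q_i-\zeta_i$ have variance at most $8M\eta^3/3$. Lemma 2, with $Z_i=\xi_i$ and $r=1$, gives $\sum_i\mathrm{tr}A_i^2=\|X(\xi)\|^2\le m$. By Markov's inequality, the first event has probability at most

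$$\frac4{\eta^2}\cdot\frac{8M\eta^3}3\cdot m=\frac{32}{75}\,\epsilon.$$

For the second event, note that $1-|z_i|\ge\frac12\max\{1-|q_i|,2\eta\}$. Also,

$$\mathbb E\frac1{\max\{1-|q_i|,2\eta\}}\le M\ln\frac e{2\eta}\le ML.$$

Hence $\mathbb E(1-z_i)^{-1}\le2\Lambda$. Choose $a=(2\Lambda)^{-1/2}$ and $j=\lceil3L/(2a)\rceil$. Then $2j+3\le3L\sqrt{2\Lambda}+5\le k$, so $(\mathrm H_{j+1})$ holds. Proposition 1 bounds the probability of the second event by

$$4m\eta^{-2}e^{-3L}=\frac{2500\,\epsilon}{35^3M}<\frac\epsilon2.$$

The two bounds sum to less than $\epsilon$. □

## V. Polynomial uncertainty

Replacing each $q_i^2$ by $1$ produces a multi-affine polynomial of degree at most $\sigma$ that agrees with $F$ at the vertices. By separate convexity, it dominates $F$ on $\mathcal Q$ in the semidefinite order. It thus suffices to prove Theorem 2 for multi-affine $F$.

### A. A Doubling Inequality

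For a set $B$ of indices, let $\xi^B$ agree with $\xi$ on $B$ and with $\bar q$ elsewhere. Let $B$ contain each index with probability $\delta$, independently of the other indices and of $\xi$. Define

$$\Phi(\delta)\doteq\mathbb E\,\mathrm{tr}\,F(\xi^B)_+^3.$$

Like the kinship integral of [1], this is a convex measure of violation. If it varies slowly with $\delta$, the violation is insensitive to the choice of $B$, and a test vector of low degree can detect it. This use of slow variation is in the spirit of Russo's formula [23].

*Lemma 4:* Let $F$ be multi-affine, satisfy $(\mathrm H_j)$, and obey $\|F\|_{\rm op}\le b$ on $\mathcal Q$. For $0<\delta<\delta'\le1$,

$$2\Phi(\delta)\le\Phi(\delta')+2mb^3(\delta/\delta')^{j/2}. \tag{6}$$

*Proof.* Draw $B'$ with density $\delta'$. Form $B$ by keeping each element of $B'$ independently with probability $\rho=\delta/\delta'$. Set

$$G=F(\xi^B),\quad G'=F(\xi^{B'}),\quad P=G_+,\quad P'=G'_+,\quad W=\mathbb E[P\mid B',\xi].$$

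The matrix $W$ depends only on $(B',\xi^{B'})$. Multi-affinity gives

$$\mathbb E[G'\mid B,\xi^B]=G,\qquad\mathbb E[F(\xi)\mid B',\xi^{B'}]=G'. \tag{7}$$

In particular, $\mathbb E\,\mathrm{tr}\,P^2G'=\Phi(\delta)$. We bound $\mathbb E\,\mathrm{tr}\,WF(\xi)W$ from both sides.

*Lower bound.* First,

$$\mathrm{tr}\,(P-P')P'(P-P')\le\mathrm{tr}\,P'^3+2\,\mathrm{tr}\,P^3-3\,\mathrm{tr}\,P^2G'. \tag{8}$$

To see this, replace $G'$ on the right by $P'\succeq G'$, which can only decrease that side. Expand both sides in orthonormal eigenbases $(u_r)$ of $P$ and $(u'_s)$ of $P'$. Each becomes a sum with weights $(u_r^\top u'_s)^2$. For the corresponding eigenvalues $\alpha,\beta\ge0$, the terms satisfy

$$\beta(\alpha-\beta)^2\le(\beta+2\alpha)(\alpha-\beta)^2=\beta^3+2\alpha^3-3\alpha^2\beta.$$

This proves (8). The expectation of its right side is $\Phi(\delta')-\Phi(\delta)$.

The matrices $G'$ and $P'$ are fixed given $(B',\xi)$, and $W$ is the conditional mean of $P$. Using (7),

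$$\begin{aligned}\mathbb E\,\mathrm{tr}\,WF(\xi)W&=\mathbb E\,\mathrm{tr}\,PG'P-\mathbb E\,\mathrm{tr}\,(P-W)G'(P-W)\\&\ge\Phi(\delta)-\mathbb E\,\mathrm{tr}\,(P-W)P'(P-W)\\&\ge\Phi(\delta)-\mathbb E\,\mathrm{tr}\,(P-P')P'(P-P')\\&\ge2\Phi(\delta)-\Phi(\delta').\end{aligned}$$

The third line holds because the conditional mean minimizes the mean square error with weight $P'\succeq0$.

*Upper bound.* Use the orthonormal basis $\chi_T=\prod_{i\in T}(\xi_i-\bar q_i)/\sqrt{1-\bar q_i^2}$. Write $P=\sum_TP_T(B)\chi_T$, where $P_T(B)=0$ unless $T\subset B$. The coefficients of $W$ are $W_T=\mathbb E[P_T(B)\mid B']$. Since $\mathrm{Prob}\{T\subset B\mid B'\}\le\rho^{|T|}$, the Cauchy–Schwarz inequality gives

$$\|W_T\|^2\le\rho^{|T|}\|P_T\|^2.$$

Let $V=\sum_{|T|\le j}W_T\chi_T$. As $\|P\|\le b\sqrt m$, we have

$$\|W-V\|\le\rho^{j/2}b\sqrt m,\qquad\|W+V\|\le2b\sqrt m.$$

For each $B'$, condition $(\mathrm H_j)$ applies to the columns of $V$, so $\mathbb E\,\mathrm{tr}\,VF(\xi)V\le0$. All these matrices are symmetric, and therefore

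$$\mathbb E\,\mathrm{tr}\,WF(\xi)W\le\mathbb E\,\mathrm{tr}\,(W-V)F(\xi)(W+V)\le2mb^3\rho^{j/2}.$$

Combining the two bounds proves (6). □

### B. From Small Violations to No Violation

Lemma 4 controls the size of the violations. The next lemma converts this into a bound on their probability.

*Lemma 5:* Let $y$ be a multi-affine polynomial of degree at most $\sigma$. Let $w_1,\dots,w_d\in[-1,1]$ be independent, with $\mathrm{Prob}\{w_i=\bar q_i\}\ge\eta$ for some $0<\eta\le1/2$. Then

$$|y(\bar q)|\le e\,(4d/\eta)^\sigma\,\mathbb E|y(w)|.$$

*Proof.* The law of $w_i$ is a mixture of the point mass at $\bar q_i$, with weight $\eta$, and some law $\nu_i$. Let $g(t)$ be the mean of $y$ when this weight is changed to $t$ in every coordinate. Then $g$ is a polynomial of degree at most $\sigma$, and $g(1)=y(\bar q)$.

For $t\in[\eta,\eta+\eta/d]$, the new product law is at most $(1+1/d)^d\le e$ times the old one. So $|g(t)|\le e\,\mathbb E|y(w)|$ on this interval. By Chebyshev's extremal inequality, a polynomial of degree $\sigma$ bounded by one on a subinterval of $[0,1]$ of length $h$ is bounded by $(4/h)^\sigma$ on $[0,1]$. Take $h=\eta/d$. □

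### C. Proof of Theorem 2

Put $\gamma=1/(4M)$. Integrating (3) gives $1-|\bar q_i|\ge\mathbb E(1-|q_i|)\ge\gamma$.

*Step 1: a bound on $F$.* For a unit vector $v$, expand

$$y(q)\doteq-v^\top F(q)v=\sum_{|T|\le\sigma}y_T\prod_{i\in T}(q_i-\bar q_i),\qquad y_T=\mathbb E\Big[y(\xi)\prod_{i\in T}\frac{\xi_i-\bar q_i}{1-\bar q_i^2}\Big].$$

These expectations can be computed on $\mathcal S$, where $y$ is nonnegative with mean one. Hence $|y_T|\le(4M)^{|T|}$. On $\mathcal Q$, it follows that

$$\|F\|_{\rm op}\le\sum_{r\le\sigma}\binom dr(8M)^r\le b\doteq e\,(8Md)^\sigma.$$

*Step 2: iteration.* Let $j=\lceil8MR^2\rceil$. Then $2j+\sigma\le17MR^2$, so $(\mathrm H_j)$ holds. Apply (6) along the sequence $\delta_r=(1-\gamma)^{1-r/R}$, $r=0,\dots,R$. At each step,

$$(\delta_r/\delta_{r+1})^{j/2}\le e^{-\gamma j/(2R)}\le2^{-R}.$$

Since $\Phi(1)\le mb^3$, we obtain

$$\Phi(1-\gamma)\le3mb^3\,2^{-R}. \tag{9}$$

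*Step 3: rounding.* Let $\tau_i$ be the piecewise linear function with values $0,1,0$ at $-1,\bar q_i,1$. Since $\tau_i(u)\ge(1-|u|)/2$, condition (3) gives

$$\mathrm{Prob}\{\tau_i(q_i)\le t\}\le2Mt,\qquad\mathbb E\tau_i(q_i)\ge\gamma. \tag{10}$$

Given $q$, choose the $w_i$ independently: $w_i=\bar q_i$ with probability $\tau_i(q_i)$, and $w_i=\mathrm{sign}(q_i-\bar q_i)$ otherwise. Then $\mathbb E[w\mid q]=q$, and so $\mathbb E[F(w)\mid q]=F(q)$.

Unconditionally, $w_i$ takes values in $\{-1,\bar q_i,1\}$ and has mean $\bar q_i$. Thus $w$ has the law of $\xi^B$, where the indices enter $B$ independently with probabilities $1-\mathbb E\tau_i(q_i)\le1-\gamma$. Enlarge $B$ to a random set of density $1-\gamma$. The first identity in (7) still holds, and $A\mapsto\mathrm{tr}A_+^3$ is convex. Jensen's inequality and (9) give

$$\mathbb E\|F(w)_+\|_{\rm op}\le\Phi(1-\gamma)^{1/3}\le b\,(3m2^{-R})^{1/3}. \tag{11}$$

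*Step 4: conclusion.* Let $\eta=\epsilon/(4Md)$ and $K=e(4d/\eta)^\sigma$. By (10), all $\tau_i(q_i)$ are at least $\eta$, except with probability at most $\epsilon/2$.

Take such a $q$, and suppose that $v^\top F(q)v>0$ for a unit vector $v$. Given $q$, the variable $v^\top F(w)v$ has positive mean. Its mean absolute value is therefore at most twice the mean of its positive part. Lemma 5 yields

$$1=|v^\top F(\bar q)v|\le2K\,\mathbb E\big[\|F(w)_+\|_{\rm op}\mid q\big].$$

By Markov's inequality and (11), this inequality holds with probability at most

$$2Kb\,(3m2^{-R})^{1/3}\le2e^2\,3^{1/3}\Big(\frac{128\,\epsilon^2}{18^3M}\Big)^\sigma<\frac\epsilon2.$$

Hence $\mathrm{Viol}(F)\le\epsilon$. □

## VI. Limits of the approach

### A. Logarithmic Strength Is Necessary

*Proposition 2:* Let the $q_i$ be independent, identically distributed and symmetric, with $p\doteq\mathrm{Prob}\{q_i>4/5\}>0$. If strength $k\ge1$ guarantees $\mathrm{Viol}(F)\le\epsilon$ for all dimensions, all designs and all affine $F$ of size $m$, then

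$$k\ge\frac{\ln(m/(2\epsilon))}{10\ln(1/p)}.$$

*Proof.* Let $n=10k$. A Hamming ball of radius $k$ in the $n$-cube has fewer than $2^{n/2}$ points. One can therefore choose greedily $n$ columns in $\mathbb F_2^{n/2}$ of which any $k$ are linearly independent. The row space gives a design $\mathcal S_0$ of strength $k$ with at most $2^{n/2}$ points.

The balls of radius $k$ around these points miss some vertex $v$. Thus $v^\top\theta<4n/5$ on $\mathcal S_0$, whereas $v^\top q>4n/5$ with probability at least $p^n$.

Repeat this constraint on $m$ disjoint groups of parameters, and take the design $\mathcal S_0^m$. The resulting diagonal $F$ has $\mathrm{Viol}(F)\ge1-(1-p^n)^m$. The guarantee forces $mp^n\le-\ln(1-\epsilon)\le2\epsilon$. □

In particular, the strength in Theorem 1 has the optimal order for the triangular density.

### B. General Quadratic Dependence

The convexity requirement in Assumption 1 marks a complexity barrier. For a finite $\mathcal S\subset\mathbb R^d$, call $(\mathbf 1\{\theta_i>0\})_i$ the *pattern* of $\theta$. Let $h_{\mathcal S}$ be the Boolean function that is true exactly on the patterns that do not occur in $\mathcal S$. Formulae have AND and OR gates, with variables or their negations at the leaves.

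*Theorem 3:* Let $q$ be uniform and $|\mathcal S|\le2^{d-1}$. Suppose that every quadratic $F$ of size at most $m$ with $F\preceq0$ on $\mathcal S$ has $\mathrm{Viol}(F)<1/4$. Then every formula for $h_{\mathcal S}$ has more than $m/D$ leaves, where $D=\lfloor4d\ln m\rfloor+1$.

*Proof.* Suppose that there is a formula with $s\le m/D$ leaves. Represent it in the classical way as a series-parallel network with one edge per leaf. The formula is true exactly when a path of true edges joins the two terminals. Otherwise a cut of false edges separates them.

Set $a_e=1-q_i$ if edge $e$ carries the $i$-th variable, and $a_e=1+q_i$ if it carries its negation. For a real flow $f$ between the terminals, let $u_{e,0}=f_e$ and $u_{e,D}=0$, and let $u_{e,1},\dots,u_{e,D-1}$ be free variables. Define $F(q)$ as the matrix of the quadratic form

$$\mathrm{val}(f)^2-sD\sum_eE_e,\qquad E_e\doteq\sum_{r=0}^{D-1}(u_{e,r+1}-a_eu_{e,r})^2,$$

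where $\mathrm{val}(f)$ is the value of the flow. This matrix is quadratic in $q$ and has size at most $sD\le m$.

A false edge has $a_e\ge1$. The identity

$$f_e=-\sum_{r=0}^{D-1}a_e^{-r-1}(u_{e,r+1}-a_eu_{e,r})$$

then gives $f_e^2\le DE_e$. If the formula is false at the pattern of $q$, summing over a false cut gives $\mathrm{val}(f)^2\le sD\sum_eE_e$. Hence $F\preceq0$ on $\mathcal S$.

Now suppose that $q\in\mathcal Q$, the formula is true at its pattern, and all $|q_i|\ge1/(4d)$. Send a unit flow along a true path, and set $u_{e,r}=a_e^rf_e$ for $r<D$. On this path $0\le a_e\le1-1/(4d)$, so the form is at least

$$1-s^2D\,e^{-D/(2d)}\ge1-m^2e^{-D/(2d)}>0.$$

Such points $q$ have probability at least $1/2-1/4$, a contradiction. □

The standard passage from explicit test sets to hard functions now applies. Suppose that sets with the above test property could be listed in time $\exp(\ln^C(dm))$ for a constant $C\geq 1$. Take $m=\lfloor\exp(d^{1/(2C)})\rfloor$. Then $h_{\mathcal S}$ is computable in time $\exp(O(\sqrt d))$ and requires formulae of size $\exp(d^{\Omega(1)})$. To our knowledge, no superpolynomial formula lower bound is known even for functions computable in time $2^{O(d)}$. The classical explicit bound is nearly cubic [24].

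## VII. Application example: interval systems

Consider $\dot y=A(q)y+B(q)u$ with $n$ states and at most $n$ inputs. Let each entry of $A$ and $B$ vary independently and uniformly in its own interval. Quadratic stabilization by state feedback asks for $P\succeq I$ and $Y$ such that

$$A(q)P+PA(q)^\top+B(q)Y+Y^\top B(q)^\top+I\preceq0.$$

Here $m=n$ and $d\le2n^2$. The vertex reductions of [4], [5] leave exponentially many constraints in $n$. Theorem 1 and (4) give a semidefinite program with

$$\exp\big(O(\log(2n)\,\log^{3/2}(n/\epsilon))\big)$$

constraints.

If this program is infeasible, no linear state feedback quadratically stabilizes the whole family. If it is feasible, the gain $YP^{-1}$ obtained from any solution stabilizes at least a fraction $1-\epsilon$ of the plants. The same gain has risk at most $\epsilon$ under every product distribution in the class of [14].

## VIII. Conclusions

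For independent interval parameters satisfying (3), and dependence of fixed degree that is convex in each parameter, random scenarios can be replaced by quasi-polynomially many precomputed vertices. The risk bound then holds with certainty, and the cost is at most the robust cost. In the affine symmetric case, the required strength of the design is independent of the number of parameters. A comparable construction for all quadratic matrix inequalities would give superpolynomial formula lower bounds.

Two questions remain. For the uniform distribution, the necessary strength lies between the orders $\log(m/\epsilon)$ and $\log^{3/2}(m/\epsilon)$. It is also open whether an explicit list of polynomial length exists in the affine case.
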